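# Lower bounds for minimum power covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Min-Power Edge-Cover we seek an edge set that touches every terminal and minimizes the sum, over all nodes, of the largest cost of a chosen edge at the node. Calinescu, Kortsarz and Nutov approximated this problem using a linear program with a variable for every star. They obtained ratio 1.41 in general and 73/60 when the terminals are independent. We study how far such ratios can be lowered.

We show that the integrality gap of their program is at least 8/7 > 1.1428, even for independent terminals and unit costs. For unit costs this example is within 0.01 of the worst possible: a deterministic rounding algorithm loses a factor of at most 6605/5733 < 1.1522. The loss is at most 1.156 if the terminals are independent and each non-terminal has the same cost on all its edges to terminals.

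We also give a bound for arbitrary polynomial time algorithms. Assuming the Unique Games Conjecture and NP ⊄ BPP, neither Min-Power Edge-Cover nor Min-Power Terminal Backup admits ratio 1.027, even with unit costs.

Keywords: Integrality gap; Hardness of approximation; Iterative rounding; Minimum power; Edge-cover; Terminal backup

## 1. Introduction

A wireless station that can reach its farthest neighbor reaches all closer ones at no extra expense. Design problems for wireless networks therefore charge each node only for its most expensive link.

**Definition 1.1.** *Let $G=(V,E)$ be an undirected graph with edge costs $c\ge 0$, and let $F\subseteq E$. The **power** $p_F(v)$ of a node $v$ is the largest cost of an edge of $F$ at $v$, or 0 if there is none. The power of $F$ is $p(F)=\sum_v p_F(v)$.*

In both problems below the input also contains a set $T\subseteq V$ of terminals, and $p(F)$ is to be minimized.

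> MIN-POWER EDGE-COVER. Every terminal must be an end of some edge of $F$.
>
> MIN-POWER TERMINAL BACKUP. Every terminal must be joined by a path in $F$ to another terminal.

Calinescu, Kortsarz and Nutov [6] gave ratio 3/2 for the second problem. For the first, they lowered the ratio 3/2 of [14] to 1.41, and to 73/60 if $T$ is independent or the costs are unit. Their main tool is iterative randomized rounding of the following relaxation $LP(T)$, where $R$ ranges over the stars of $G$ with at least one edge:

$$\min\Big\{\sum_R p(R)x_R \;:\; \sum_{R:\,v\in V(R)}x_R\ge 1\ \ \forall v\in T,\quad x\ge 0\Big\}.$$

We write $\mathsf{lp}$ for its value and $\mathsf{opt}$ for the integral optimum. The question of how large $\mathsf{opt}/\mathsf{lp}$ can be is raised at the end of [6].

**Definition 1.2.** *An instance is **locally uniform** if $T$ is independent and, for every non-terminal $u$, all edges between $u$ and $T$ have the same cost $w_u$.*

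Kortsarz, Nutov and Shalom [15] later obtained ratio 1.2785 for general costs and $1555/1347>1.1544$ for unit costs, both measured against $\mathsf{opt}$. They also studied locally uniform instances, where their ratio is again $73/60>1.216$. On the negative side, the problem is APX-hard [11]. We know of no published lower bound on the gap of $LP(T)$, and of no explicit hardness factor for either problem.

Our first result limits every analysis that compares a solution with $\mathsf{lp}$.

**Theorem 1.3.** *There are arbitrarily large instances of* Min-Power Edge-Cover *with unit costs and independent terminals for which $\mathsf{opt}=\frac87\,\mathsf{lp}$.*

The set system behind the example is well known. It is a standard gap example for Set Cover [20], and an extremal hypergraph for a theorem of Thomassé and Yeo [18]. The main work is to show that, under the power objective, no unit cost or locally uniform instance is much worse.

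**Theorem 1.4.** Min-Power Edge-Cover *has a deterministic polynomial time algorithm that returns a solution of power at most*

*(i) $\frac{6605}{5733}\,\mathsf{lp}$ on instances with unit costs, where $\frac{6605}{5733}<1.1522$;*

*(ii) $1.156\,\mathsf{lp}$ on locally uniform instances.*

Thus the integrality gap lies in $[1.1428,\,1.1522]$ for the first class and in $[1.1428,\,1.156]$ for the second. Both upper bounds also improve the approximation ratios of [6, 15] for these classes. We do not determine the gap exactly, and Theorem 1.4 does not cover general costs.

As in [6], the proof assigns a potential to every star. The potential there is harmonic. We can use a smaller one because a basic solution has few stars, so a typical chosen star carries a substantial fractional value, which disappears with it.

The next bound applies to all polynomial time algorithms.

**Theorem 1.5.** *Assume the Unique Games Conjecture and* NP ⊄ BPP. *Then neither* Min-Power Edge-Cover *nor* Min-Power Terminal Backup *has a polynomial time algorithm with ratio 1.027, even for unit costs and bipartite $G$ with $T$ as one side.*

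A proof of Khot's conjecture [12] was recently announced [17]; we keep it as an explicit hypothesis. Under the same assumptions, our instances also give the factor 1.027 for Min-Power Steiner Tree and for Min-Cost Steiner Tree. For the latter, the classical bound under P ≠ NP is $96/95<1.011$ [8].

We next describe the earlier ideas that we use. Counting the support of a basic solution is the idea behind Füredi's bound $k-1+1/k$ for hypergraph matchings [10], made algorithmic by Chan and Lau [7]. For unweighted Set Cover with sets of size at most $k$, the harmonic bound on the gap was lowered by 1/6 in [9]. Berger and Holzman [4] showed that the gap is 3/2 for $k=3$. Those two proofs use the Gallai–Edmonds decomposition, which we do not need.

Theorem 1.5 combines a biased version of the pairwise independence test of Austrin and Mossel [2] with random degree reduction, in the spirit of [19, 1]. The reduction is analyzed by a first moment computation of the kind used for random regular graphs [5]. Belgi and Nutov [3] recently proved a tight threshold of 2 for the multicover version under the Unique Games Conjecture. The ratios quoted above show that it does not carry over to our problems.

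Section 2 contains the example. Section 3 proves Theorem 1.4 from one lemma, which is proved in Section 4. Section 5 proves Theorem 1.5, and Section 6 discusses what remains open.

## 2. A gap instance for Min-Power Edge-Cover (Theorem 1.3)

Let $T$ consist of the seven nonzero vectors of $\mathbb F_2^3$. For every nonzero $a\in\mathbb F_2^3$ add a non-terminal $u_a$, and join it to each terminal $v$ with $\langle a,v\rangle=1$. All costs are 1, so the power of an edge set is the number of nodes that it touches. Every node has degree 4.

Any two vectors $a,b$ are both orthogonal to some nonzero vector, so two non-terminals never cover $T$. The three non-terminals of a basis do cover $T$. Hence $\mathsf{opt}=7+3=10$.

Assign the value 1/4 to each of the seven maximal stars centered at non-terminals. This is feasible for $LP(T)$ and has value $7\cdot 5/4=35/4$. It is also optimal. Indeed, a star with $s$ terminals has $s\le4$ and power at least $s+1\ge 5s/4$, so assigning 5/4 to every terminal is dual feasible.

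Thus $\mathsf{opt}/\mathsf{lp}=8/7$. Disjoint copies give arbitrarily large instances. □

The same fractional solution is feasible for the $k$-restricted program $LP_k(T)$ of [6] for every $k\geq4$.

## 3. Rounding LP(T) (Theorem 1.4)

We first reduce unit cost instances to locally uniform ones, checking that the reduction of [6] respects the LP. Let $T_0$ be the set of terminals that have a terminal neighbor. The edges inside $T$ cover $T_0$ with power $|T_0|$.

Let $\mathsf{lp}'$ be the LP value for the graph $G-T_0$ with terminals $T\setminus T_0$. If a star $R$ contains a node of $T\setminus T_0$, then its center is not in $T_0$. In that case $R-T_0$ is a star with at least one edge and with power $p(R)-|V(R)\cap T_0|$. Every other star has power at least $|V(R)\cap T_0|$. Summing over an optimal fractional solution gives $\mathsf{lp}\ge |T_0|+\mathsf{lp}'$.

So from now on the instance is locally uniform, with all $w_u=1$ in part (i).

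A **proper star** has a non-terminal center $u$ with $w_u>0$ and a nonempty set of leaves, all of them terminals. For a proper star $R$ let $S_R$ be its leaf set, $s_R=|S_R|$, and $w_R=w_u$. Then $p(R)=w_R(s_R+1)$.

A **fractional partition** of $U\subseteq T$ is a vector $x\ge0$, indexed by proper stars with leaves in $U$, such that $\sum_{R:\,v\in S_R}x_R=1$ for all $v\in U$. Let $U_0$ be the set of terminals that have no incident edge of cost zero.

**Lemma 3.1.** *A fractional partition $x^0$ of $U_0$ with $\sum_R p(R)x^0_R\le\mathsf{lp}$ can be computed in polynomial time.*

*Proof.* An optimal solution of $LP(T)$ with polynomial support can be computed in polynomial time [6, Section 6]. In each star centered at a terminal keep just one edge, and regard its non-terminal end as the center. Then delete all leaves outside $U_0$ and discard stars without leaves.

Finally, for each terminal covered more than once, move the excess value from stars containing it to the same stars without it. This splits at most one star per terminal. No step increases the objective. □

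Fix a sequence $1=d_1\ge d_2\ge\dots>0$, and put

$$f_s=d_1+\dots+d_s,\qquad a_s=f_s-sd_s,\qquad b_s=1-sd_s .$$

For a proper star $R$ with $s$ leaves define its **potential** and its **marginal** by

$$\Phi(R)=w_R(s+f_s),\qquad m(R)=w_R(1+d_s).$$

A star with no leaves has potential 0. Since $d$ is non-increasing, deleting $j$ leaves of $R$ lowers its potential by at least $j\cdot m(R)$. The choice $d_s=1/s$ gives the potential of [6].

Let $\Phi(x)=\sum_R\Phi(R)x_R$. If $x$ is a fractional partition of $U$, let $x-R$ be the fractional partition of $U\setminus S_R$ obtained by deleting the nodes of $S_R$ from every star.

**Definition 3.2.** *The sequence $d$ is **admissible** for an instance if there are numbers $h(R)>0$, one for each proper star, such that*

*(A) $\big(h(R)-h(R')\big)\big(m(R')-m(R)\big)\ge0$ for all $R,R'$;*

*(B) $h(R)\,w_R\,(a_sz^2-b_sz)\ge sz-1$ for all $R$ and all $z\in[0,1]$, where $s=s_R$.*

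Condition (B) always holds for $s=1$, since $a_1=b_1=0$. The following lemma is proved in Section 4.

**Lemma 3.3.** *Let $d$ be admissible, and let $x$ be a fractional partition of $U\neq\emptyset$ with at most $|U|$ nonzero entries. Then some star $R$ in the support of $x$ satisfies $\Phi(x)-\Phi(x-R)\ge p(R)$.*

**Algorithm 1:** BASIC-ROUNDING$(G,c,T,d)$

1. Compute $x^0$ as in Lemma 3.1. Let $U\leftarrow U_0$, let $\mathcal R$ be the support of $x^0$, and let $J$ be the set of zero cost edges.
2. While $U\ne\emptyset$:
   - Compute a basic solution $x$ minimizing $\Phi(x)$ over the fractional partitions of $U$ supported on $\mathcal R$.
   - Choose $R$ as in Lemma 3.3 and add its edges to $J$.
   - Delete $S_R$ from $U$ and from every star of $\mathcal R$, discarding stars without leaves.
3. Return $J$.

**Lemma 3.4.** *If $d$ is admissible and $s+f_s\le\alpha(s+1)$ for all $s\geq 1$, then Algorithm 1 returns a feasible solution of power at most $\alpha\cdot\mathsf{lp}$.*

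*Proof.* The program in step 2 has $|U|$ equations, so a basic solution has at most $|U|$ nonzero entries and Lemma 3.3 applies. The vector $x-R$ is feasible for the next program. Hence the optimal value falls by at least $p(R)$ in each iteration. As power is subadditive,
$$p(J)\le\Phi(x^0)\le\alpha\sum_Rp(R)x^0_R\le\alpha\cdot\mathsf{lp}. \qquad\square$$

There are at most $|T|$ iterations, and $\mathcal R$ never grows. So the algorithm is polynomial for the two rational sequences below, which give the two parts of Theorem 1.4.

**Lemma 3.5.** *If all $w_u=1$, there is an admissible sequence with $\alpha=6605/5733$.*

*Proof.* Let $d_1=1$, and for $s\ge2$ let

$$(s^2-s+1)\,d_s=1+(s-1)(s-2)\,d_{s-1}. \tag{1}$$

Since $s^2-s+1=(s-1)(s-2)+(2s-1)$, the number $d_s$ is a convex combination of $d_{s-1}$ and $1/(2s-1)$. By induction, $d_{s-1}\ge d_s\ge 1/(2s-1)$.

Put $\lambda_s=b_s/s=1/s-d_s$. Then (1) becomes

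$$(s^2-s+1)\,\lambda_s=1/s+(s-1)(s-2)\,\lambda_{s-1}.$$

Thus $\lambda_2=1/6$, and $\lambda_s$ is a convex combination of $\lambda_{s-1}$ and $1/(s(2s-1))$. By induction, $\lambda_{s-1}\ge\lambda_s\ge 1/(s(2s-1))$ for $s\ge3$.

For a star with $s$ leaves let $h(R)=1/\lambda_s$ if $s\ge2$, and $h(R)=6$ if $s=1$. Then $h$ is non-decreasing in $s$ while $m$ is non-increasing, which gives (A).

Induction using (1) shows that $f_s=s-s(s-1)d_s$, and hence $a_s=sb_s$. So for $s\ge2$ the left side of (B) equals $sz(sz-1)$. This exceeds the right side by $(sz-1)^2\geq 0$.

The first values are:

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d_s$ | 1 | 1/3 | 5/21 | 17/91 | 295/1911 |
| $f_s$ | 1 | 4/3 | 11/7 | 160/91 | 3655/1911 |
| $(s+f_s)/(s+1)$ | 1 | 10/9 | 8/7 | 524/455 | 6605/5733 |

The last row is increasing. Each further leaf adds at most $1+d_6=1+7811/59241<1.132$ to the numerator and 1 to the denominator. Hence the maximum is attained at $s=5$. □

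**Lemma 3.6.** *There is a sequence with $\alpha=1.156$ that is admissible for every locally uniform instance.*

*Proof.* Let $h(R)=15/m(R)$, so that (A) holds. With $\ell_s=15+s-14sd_s$, condition (B) reads

$$15a_sz^2-\ell_sz+(1+d_s)\ge0 .$$

Take $d_1=1$ and the following values.

| $s$ | $d_s$ | $f_s$ | $a_s$ | $\ell_s$ | $\max\{\ell_s,0\}^2$ | $60a_s(1+d_s)$ |
|---|---|---|---|---|---|---|
| 2 | 0.35 | 1.35 | 0.65 | 7.2 | < 51.9 | > 52.6 |
| 3 | 0.24 | 1.59 | 0.87 | 7.92 | < 62.8 | > 64.7 |
| 4 | 0.187 | 1.777 | 1.029 | 8.528 | < 72.8 | > 73.2 |
| 5 | 0.159 | 1.936 | 1.141 | 8.87 | < 78.7 | > 79.3 |
| ≥ 6 | 0.156 | $1.156+0.156s$ | 1.156 | $15-1.184s$ | < 62.4 | > 80.1 |

In each case either $\ell_s\le0$ or the discriminant is negative, so (B) holds. The table also gives $f_s\le1.156+0.156s$ for all $s$, which is the required bound on $s+f_s$. □

## 4. Proof of Lemma 3.3

All sums over stars are taken over the support of $x$. For $v\in U$ let

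$$\bar m_v=\sum_{R:\,v\in S_R}x_R\,m(R)$$

be the average marginal at $v$.

Fix a star $R$ and write $s=s_R$. In passing from $x$ to $x-R$, the star $R$ loses its whole potential, and every other star $R'$ loses $|S_R\cap S_{R'}|$ leaves. Therefore

$$\Phi(x)-\Phi(x-R)\ \ge\ x_R\Phi(R)+\sum_{R'\ne R}x_{R'}\,|S_R\cap S_{R'}|\,m(R')\ =\ x_R\big(\Phi(R)-s\,m(R)\big)+\sum_{v\in S_R}\bar m_v .$$

By the definitions, $\Phi(R)-s\,m(R)=w_Ra_s$ and $p(R)=s\,m(R)+w_Rb_s$. So the surplus $\Delta(R)=\Phi(x)-\Phi(x-R)-p(R)$ satisfies

$$\Delta(R)\ \ge\ w_R(a_sx_R-b_s)+\sum_{v\in S_R}\big(\bar m_v-m(R)\big). \tag{2}$$

Multiply (2) by $h(R)x_R$ and sum over $R$. We show that each of the two terms on the right has a non-negative total.

By (B), the total of the first term is at least

$$\sum_R(s_Rx_R-1)=|U|-|\mathrm{supp}(x)|\ \ge\ 0 .$$

For the second term, collect the contributions of a fixed $v\in U$. The values $x_R$ of the stars containing $v$ sum to 1. With $R,R'$ ranging over these stars, the contribution of $v$ is

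$$\sum_{R,R'}x_Rx_{R'}\,h(R)\big(m(R')-m(R)\big)=\frac12\sum_{R,R'}x_Rx_{R'}\big(h(R)-h(R')\big)\big(m(R')-m(R)\big),$$

which is non-negative by (A).

Hence $\sum_Rh(R)x_R\Delta(R)\ge0$. All the coefficients $h(R)x_R$ are positive, so $\Delta(R)\ge0$ for some $R$. This proves the lemma, and with it Theorem 1.4. □

## 5. Hardness of both problems (Theorem 1.5)

Let $\mathcal F$ be a list of $N\ge1$ nonempty subsets of a set $X$. Let $\tau$ be the least size of a subset of $X$ that meets all of them. Form a bipartite graph with unit costs and with $X$ as its set of non-terminals. It has one terminal for each member of $\mathcal F$, adjacent to the elements of that member, and one more terminal adjacent to all of $X$.

**Proposition 5.1.** *On this graph both problems have optimum $N+1+\tau$.*

*Proof.* A feasible solution of either problem touches all $N+1$ terminals, and the non-terminals that it touches meet every member of $\mathcal F$. Conversely, suppose that $C\subseteq X$ meets every member. The edges incident to $C$ form a connected graph containing all terminals, and its power is $N+1+|C|$. □

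So we need a hardness gap for $\tau$ on lists whose length $N$ is only a small multiple of $\tau$. We first obtain a gap with no control on the length, and then sparsify.

### 5.1. A dense instance

For $t\in[0,1]$ let

$$\psi(t)=\big((1-t/3)^{12}-(1-t)^{12}\big)^{1/12}.$$

This function is concave. Indeed, for $r\ge0$ the condition $r\le\psi(t)$ is equivalent to $\|(r,1-t)\|_{12}\le1-t/3$, which defines a convex set.

Let $Q$ be a multiset of 12-tuples over a set $Y$. For $y\in Y$ let $\pi(y)$ be the fraction of the $12|Q|$ positions occupied by $y$. For a function $\beta:Y\to[0,1]$ and a tuple $q=(y_1,\dots,y_{12})$ put

$$\bar\beta=\sum_y\pi(y)\beta(y),\qquad P_q(\beta)=\prod_{j}\big(1-\beta(y_j)/3\big)-\prod_{j}\big(1-\beta(y_j)\big)\in[0,1].$$

**Lemma 5.2.** *Assume the Unique Games Conjecture. For every $\eta>0$ it is NP-hard to distinguish, given $Y$ and $Q$, between the following cases.*

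*YES: Some $Y'\subseteq Y$ with $\pi(Y')=1/11$ meets all but at most $\eta|Q|$ tuples.*

*NO: Every $\beta:Y\to[0,1]$ satisfies $\prod_{q\in Q}P_q(\beta)\le(\psi(\bar\beta)+\eta)^{12|Q|}$.*

We state the tools that the proof uses. A unique game is a bipartite multigraph with sides $A,B$, together with a permutation $\sigma_e$ of $\{1,\dots,L\}$ for each edge $e$. A labeling $\Lambda$ satisfies the edge $e=uv$, where $u\in A$, if $\Lambda(u)=\sigma_e(\Lambda(v))$. The value of the game is the largest fraction of edges that one labeling satisfies. The conjecture says that for each $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$. One may assume that all nodes of $A$ have the same degree [13].

Give $\{0,1\}^L$ the product measure in which each bit equals 1 with probability 1/11. For $g:\{0,1\}^L\to[0,1]$, the low-degree influence $\mathrm{Inf}_i^{\le D}(g)$ is the sum of the squared Fourier coefficients of $g$, under this measure, on the sets of size at most $D$ that contain $i$. It is convex in $g$ and at most 1, and its sum over $i$ is at most $D$.

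**Theorem 5.3** (Mossel [16]; see [2, Theorem 2.5 of the arXiv version]). *Let $\nu$ be a pairwise independent distribution on $\{0,1\}^{12}$ with full support, in which every bit has mean 1/11. For every $\varepsilon>0$ there are $\kappa>0$ and $D$ such that the following holds for all $L$. Draw $z^1,\dots,z^{12}\in\{0,1\}^L$ by sampling $(z^1_i,\dots,z^{12}_i)$ from $\nu$ independently for each $i$. If $g:\{0,1\}^L\to[0,1]$ has $\mathrm{Inf}^{\le D}_i(g)<\kappa$ for all $i$, then*

$$\Big|\,\mathbb E\prod_j g(z^j)-(\mathbb E g)^{12}\Big|\le\varepsilon .$$

*Proof of Lemma 5.2.* Fix a rational $\varepsilon\in(0,1)$ with $13\varepsilon\le\eta$ and $(2\varepsilon)^{1/12}+\varepsilon\le\eta$.

Let $\nu_0$ give probability 1/121 to the all-ones vector and 10/121 to each of the twelve unit vectors. Each bit has mean 1/11, and any two bits are both 1 with probability 1/121. So $\nu_0$ is pairwise independent, and it never produces the zero vector. Let $\nu$ follow $\nu_0$ with probability $1-\varepsilon$, and otherwise produce independent bits of mean 1/11. Take $\kappa,D$ from Theorem 5.3, and let $\gamma=\min\{\varepsilon,\ \varepsilon\kappa^2/(4D)\}$.

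Given a game, let $Y=B\times\{0,1\}^L$, and generate a random tuple as follows.

1. Choose $u\in A$ uniformly, and choose independent uniform edges $e_j=uv_j$ at $u$, for $j=1,\dots,12$.
2. Draw $z^1,\dots,z^{12}$ as in Theorem 5.3.
3. Let the $j$th entry be $(v_j,\ z^j\circ\sigma_{e_j})$, where $(z\circ\sigma)_i=z_{\sigma(i)}$.

The probabilities have a common denominator of polynomial magnitude. So this is the uniform distribution on a multiset $Q$ that can be built in polynomial time.

Suppose that $\Lambda$ satisfies at least a $1-\gamma$ fraction of the edges. Let $Y'=\{(v,z):z_{\Lambda(v)}=1\}$, so that $\pi(Y')=1/11$. If all twelve edges $e_j$ are satisfied, then the tuple misses $Y'$ only if $z^j_{\Lambda(u)}=0$ for every $j$. Thus it misses $Y'$ with probability at most $12\gamma+\varepsilon\le\eta$.

Now suppose that the value of the game is at most $\gamma$, and fix $\beta$. For $v\in B$ and $u\in A$ define

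$$\beta_v(z)=\beta(v,z),\qquad \beta_u(z)=\mathbb E_{e=uv}\,\beta_v(z\circ\sigma_e),\qquad t_u=\mathbb E\,\beta_u .$$

The average of $t_u$ over $A$ is $\bar\beta$. Call $u$ **influential** if $\mathrm{Inf}_i^{\le D}(\beta_u)\ge\kappa$ for some $i$.

We claim that at most an $\varepsilon$ fraction of $A$ is influential. Label each influential $u$ by such an index $i$. Give each $v\in B$ the list of indices $k$ with $\mathrm{Inf}_k^{\le D}(\beta_v)\ge\kappa/2$; it has at most $2D/\kappa$ members. By convexity, at least a $\kappa/2$ fraction of the edges $e=uv$ at an influential $u$ have $\sigma_e^{-1}(i)$ in the list of $v$. Choosing random labels from the nonempty lists therefore satisfies, in expectation, at least a $\kappa^2/(4D)$ fraction of the edges at $u$. The claim follows from the choice of $\gamma$.

If $u$ is not influential, apply Theorem 5.3 to $1-\beta_u/3$ and to $1-\beta_u$. Since the edges $e_j$ are independent,

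$$\mathbb E[P_q(\beta)\mid u]=\mathbb E\prod_j\big(1-\beta_u(z^j)/3\big)-\mathbb E\prod_j\big(1-\beta_u(z^j)\big)\le\psi(t_u)^{12}+2\varepsilon .$$

For influential $u$ we use the bound 1. The AM–GM inequality, followed by the concavity of the twelfth root and of $\psi$, gives

$$\Big(\prod_{q\in Q}P_q(\beta)\Big)^{\frac1{12|Q|}}\le\mathbb E\big[P_q(\beta)^{1/12}\big]\le\mathbb E_u\Big[\big(\mathbb E[P_q(\beta)\mid u]\big)^{1/12}\Big]\le\psi(\bar\beta)+(2\varepsilon)^{1/12}+\varepsilon .$$

The right side is at most $\psi(\bar\beta)+\eta$. □

### 5.2. Sparsification

Apply Lemma 5.2 with $\eta=10^{-5}$, and discard the elements of $Y$ that occur in no tuple. Take $r$ copies of $Q$; together they have $M=12r|Q|$ positions. Choose a polynomially bounded multiple $r$ of 1000 such that

$$M\ge10^5\qquad\text{and}\qquad (M+1)^{18|Y|}\le e^{0.0001M}.$$

Let $X$ be a set of size $M$, split into classes $X_y$ with $|X_y|=\pi(y)M$.

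In one **round** we choose, independently for each $y$, a uniformly random bijection from the positions occupied by $y$ to $X_y$. This turns the $M/12$ tuples into a partition of $X$ into sets of size 12. Let $\mathcal F$ list the sets of 18 independent rounds, so that $N=1.5M$.

**Lemma 5.4.** *In the YES case, $N+1+\tau\le1.591M$. In the NO case, $N+\tau>1.634M$ with probability at least $1-e^{-10}$.*

*Proof.* In the YES case, $\bigcup_{y\in Y'}X_y$ has size $M/11$ and misses at most $\eta N$ members of $\mathcal F$. Adding one element from each missed member gives

$$N+1+\tau\le(1.5+1/11+1.5\eta)M+1\le1.591M .$$

In the NO case, fix $C\subseteq X$ with $|C|=0.134M$. Let $\beta(y)=|C\cap X_y|/|X_y|$, so that $\bar\beta=0.134$. We bound the probability that $C$ meets all the sets of one round.

Mark the positions independently, a position occupied by $y$ being marked with probability $\beta(y)$. Let $\mathcal E$ be the event that, for every $y$, exactly $|C\cap X_y|$ of its positions are marked. Conditioned on $\mathcal E$, the marked positions are distributed exactly as the positions that a round maps into $C$. An integer mean of a binomial distribution is also a mode, so $\Pr[\mathcal E]\ge(M+1)^{-|Y|}$.

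Let $Z$ be the number of marks, and let $\mathcal H$ be the event that every tuple contains a mark. By independence and the NO condition,

$$\mathbb E\big[(2/3)^Z\,\mathbf 1_{\mathcal H}\big]=\prod_{q\in Q}P_q(\beta)^r\le\big(\psi(0.134)+\eta\big)^M .$$

Here $\psi(0.134)=0.92648\ldots$, and on $\mathcal E$ we have $Z=0.134M$. Hence

$$\Pr[\mathcal H\cap\mathcal E]\le\big(1.5^{0.134}\cdot0.9265\big)^M\le e^{-0.0219M}.$$

Consequently $C$ meets all the sets of all 18 rounds with probability at most

$$(M+1)^{18|Y|}e^{-0.3942M}\le e^{-0.3941M}.$$

Since $-0.134\ln0.134-0.866\ln0.866<0.394$, there are at most $e^{0.394M}$ choices for $C$. By the union bound, $\Pr[\tau\le0.134M]\le e^{-0.0001M}\le e^{-10}$. □

We have $1.027\cdot1.591<1.634$. By Proposition 5.1, an algorithm with ratio 1.027 for either problem would distinguish the two cases of Lemma 5.2 with high probability, placing NP in BPP. This proves Theorem 1.5.

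The solutions built in Proposition 5.1 are connected. So on the same graphs Min-Power Steiner Tree has optimum $N+1+\tau$, and Min-Cost Steiner Tree has optimum $N+\tau$. Lemma 5.4 therefore gives the factor 1.027 for these problems too, under the same assumptions.

## 6. Is the gap exactly 8/7?

Consider a bipartite unit cost instance with $T$ as one side. Let $\rho$ and $\rho^*$ be the integral and fractional covering numbers of $T$ by neighborhoods of non-terminals. Then $\mathsf{opt}=|T|+\rho$ and $\mathsf{lp}=|T|+\rho^*$. So the unit cost gap equals 8/7 if and only if every set system covering $T$ satisfies

$$7\rho\le8\rho^*+|T| .$$

We conjecture that this holds, but have not proved it.

A better choice of the sequence $d$ cannot prove it. Suppose that the conclusion of Lemma 3.3 holds for all unit cost instances. The example of Section 2 then forces $f_4\ge12/7$. Next give the value 1/5 to each line of the projective plane of order 4. Deleting a line shortens each of the other twenty by one point, so the lemma requires

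$$f_5/5+4(f_5-f_4)\ge1 .$$

Hence $f_5\ge275/147$, and $\alpha\ge505/441>8/7$.

We also do not know whether general costs allow a gap larger than 8/7.
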